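# Energy change point detection without negative type: Banach spaces and Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *The observations $Z_1,\dots,Z_T$ are independent elements of a separable metric space $(\Omega,d)$. The first $\tau=\lfloor\gamma T\rfloor$ have law $F_L$ and the others have law $F_R$, where $\gamma\in(0,1)$ and $F_L\ne F_R$ are fixed. For some $a>0$ and $o\in\Omega$, the function $d^a(o,\cdot)$ is integrable under both laws. For $0<\alpha<a$ and independent $X,X'\sim F_L$, $Y,Y'\sim F_R$, put*
$$\mathcal E_\alpha=2Ed^\alpha(X,Y)-Ed^\alpha(X,X')-Ed^\alpha(Y,Y').$$

Assumption 1 does not ask that $d^\alpha$ be negative definite. That property underlies the consistency theorem of Matteson and James (2014) and its extension to metric spaces in the note *Consistency part for Fréchet change point detection*, which is our starting point. It is also assumed in recent work (Chakraborty and Zhang (2021); Zhang et al. (2026)), and it is restrictive. Geodesic distance is not negative definite on any closed manifold of dimension at least two that is not simply connected, such as $SO(3)$ (Hjorth et al. (2002)). On $\ell_q^3$ with $q>2$, no positive power of the distance is negative definite (see Koldobsky (2005)).

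We ask when the method works without this property, once the scan statistic is replaced by its absolute value. On every Riemannian manifold of bounded geometry, the estimator turns out to be consistent for all but countably many $\alpha\in(0,a)$. On a separable Banach space, the same holds for every pair of laws in Assumption 1 **if and only if** all finite-dimensional subspaces embed in $L_0$. This covers every norm in dimension three, but not every norm in dimension four.

For a finite signed Borel measure $\nu$, let
$$\Gamma_\nu(r)=\iint \mathbb 1\{d(x,y)\le r\}\,d\nu(x)\,d\nu(y),\qquad r\ge0 .$$
In particular,
$$\Gamma_{F_L-F_R}(r)=P(d(X,X')\le r)+P(d(Y,Y')\le r)-2P(d(X,Y)\le r).$$

**Lemma 1.** *Under Assumption 1, if $\Gamma_{F_L-F_R}\equiv0$, then $\mathcal E_\alpha=0$ for all $\alpha\in(0,a)$. Otherwise the zeros of $\alpha\mapsto\mathcal E_\alpha$ in $(0,a)$ are isolated.*

*Proof.* See the Appendix. □

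Call $\Omega$ **separating** if $\Gamma_{F-G}\not\equiv0$ for all distinct Borel probability measures $F,G$. Since $\Gamma_\nu(r)\to\nu(\Omega)^2$ as $r\to\infty$, this is equivalent to $\Gamma_\nu\not\equiv0$ for every $\nu\ne0$.

Whether interpoint distances distinguish two laws is the question studied by Maa et al. (1996). They gave a positive answer for discrete laws and, under a regularity condition, for square-integrable densities on $\mathbb R^n$. Betken et al. (2025) extended the result for regular densities to other distances and to compact manifolds. For laws without densities or atoms, the arguments we know use a definite kernel, as in Lyons (2013).

Following Kalton et al. (2007), a norm on $\mathbb R^n$ *embeds in $L_0$* if there are a probability measure $\mu$ on the Euclidean unit sphere and a constant $c_0$ such that
$$\log\|x\|=\int\log|\langle x,\theta\rangle|\,d\mu(\theta)+c_0\qquad\text{for all }x\ne0.\tag{1}$$
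We say that a real Banach space has **logarithmic type** if all its finite-dimensional subspaces embed in $L_0$. We use two known facts (Kalton et al. (2007); Koldobsky (2005, 2011)).

* **(F1)** A norm on $\mathbb R^n$ embeds in $L_0$ if and only if the Fourier transform of $\log\|x\|$ is a nonpositive distribution on $\mathbb R^n\setminus\{0\}$.
* **(F2)** Normed spaces of dimension at most three embed in $L_0$, and so do finite-dimensional subspaces of $L_q$ for $1\le q\le2$. The space $\ell_q^4$ does not if $2<q\le\infty$.

**Theorem 1.** *A separable real Banach space is separating if and only if it has logarithmic type.*

*If it does not, there is a random vector $X$, with a positive density on a finite-dimensional subspace and a finite moment of some positive order, such that $X$ and $-X$ have different laws while*
$$\|X-X'\|\overset{d}{=}\|X+X'\|$$
*for an independent copy $X'$. For the laws of $X$ and $-X$, all three interpoint distance distributions therefore coincide.*

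*Proof.* See the Appendix. □

Combining Theorem 1 with (F2) gives a sharp threshold in the dimension.

**Corollary 1.** *Every normed space of dimension at most three is separating. For $1\le q\le\infty$, the space $\ell_q^n$ is separating if and only if $q\le2$ or $n\le3$.*

The closest result is that of Koldobsky (2011): a norm that has a nonconstant continuous positive definite function $f(\|x\|)$ embeds in $L_0$. The converse of his theorem is false, because $\ell_\infty^3$ has no such function. Our proof of sufficiency therefore uses positive definite functions that depend only approximately on the norm.

The counterexamples in Theorem 1 have heavy tails. We do not know whether they can always be compactly supported, but heavy tails are not the cause of the failure.

**Proposition 1.** *There are two distinct compactly supported laws on $\ell_\infty^9$ whose three interpoint distance distributions coincide.*

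*Proof.* See the Appendix. □

We turn to curved spaces. Manifolds are smooth, connected, finite-dimensional and without boundary, and they carry the geodesic distance. *Bounded geometry* means that the injectivity radius is positive and that the curvature tensor and each of its covariant derivatives are bounded.

**Theorem 2.** *Let $F\ne G$ be Borel probability measures on a Riemannian manifold. Suppose that the manifold has bounded geometry, or that $F-G$ has compact support. Then there is no $r_0>0$ such that $\Gamma_{F-G}$ vanishes on $[0,r_0]$.*

*Proof.* See the Appendix. □

Thus every closed or homogeneous manifold is separating. Examples are rotation groups, Grassmannians, planar shape spaces, and positive definite matrices with the affine-invariant metric.

Smoothness matters. The *open book* of dimension $n$ with $N$ pages consists of $N$ copies of $\mathbb R^{n-1}\times[0,\infty)$ glued along their boundaries, with the shortest-path metric. It is a local model for spaces of phylogenetic trees (Hotz et al. (2013)).

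**Proposition 2.** *An open book with $3\le N<\infty$ pages is separating if and only if its dimension is at most two.*

*Proof.* See the Appendix. □

## 2 Single Change Point

For $2\le t\le T-2$, let $\hat Q_\alpha(t)=\frac{t(T-t)}{T}\hat{\mathcal E}_\alpha(t)$, where
$$\hat{\mathcal E}_\alpha(t)=\frac{2}{t(T-t)}\sum_{i\le t<j}d^\alpha(Z_i,Z_j)-\binom t2^{-1}\sum_{i<j\le t}d^\alpha(Z_i,Z_j)-\binom{T-t}2^{-1}\sum_{t<i<j}d^\alpha(Z_i,Z_j).$$
Put
$$b(u)=\min\Big\{\frac\gamma u,\frac{1-\gamma}{1-u}\Big\},\qquad \xi(u)=u(1-u)b(u)^2\,\mathcal E_\alpha .$$

**Lemma 2.** *Under Assumption 1, for every $\alpha\in(0,a)$,*
$$\max_{2\le t\le T-2}\big|T^{-1}\hat Q_\alpha(t)-\xi(t/T)\big|\xrightarrow{p}0 .$$

*Proof.* See the Appendix. □

The limit $\xi$ is the one found by Matteson and James (2014), but $\mathcal E_\alpha$ may now be negative. We therefore define
$$\hat\tau_\alpha=\operatorname*{argmax}_{2\le t\le T-2}|\hat Q_\alpha(t)|,$$
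taking the smallest maximizer in case of ties.

**Theorem 3.**

*(a) Let Assumption 1 hold. Suppose that $\Omega$ is a Banach space of logarithmic type, a Riemannian manifold of bounded geometry, or any Riemannian manifold on which $F_L,F_R$ have compact support. Then $\hat\tau_\alpha/T\xrightarrow{p}\gamma$ for every $\alpha\in(0,a)$ outside a discrete set, which depends on $F_L$ and $F_R$.*

*(b) Let $\Omega$ be a separable Banach space that does not have logarithmic type. There are $a>0$ and laws $F_L\ne F_R$ with finite moments of order $2a$ such that, for every $\gamma\in(0,1)$ and every $\alpha\in(0,a)$, $\hat\tau_\alpha/T$ does not converge in probability to $\gamma$.*

*Proof.* See the Appendix. □

In case (a), an exponent drawn from any continuous distribution on $(0,a)$ almost surely gives a consistent estimator. The next section removes both the exponent and the moment condition.

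## 3 Multiple Change Points

**Assumption 2.** *The observations $Z_1,\dots,Z_T$, $T\ge4$, are independent elements of a separable metric space. There are integers $0=\tau_0<\dots<\tau_{K+1}=T$, with $K\ge0$, such that $Z_i\sim F_k$ for $\tau_k<i\le\tau_{k+1}$, and $F_{k-1}\ne F_k$. For $1\le k\le K$, put*
$$\kappa_k=\sup_r|\Gamma_{F_{k-1}-F_k}(r)|,\qquad \Delta_k=\min(\tau_k-\tau_{k-1},\tau_{k+1}-\tau_k).$$

The usual proof that a global scan peaks at a true change point uses convexity, which needs nonnegative energy distances. We compare adjacent blocks instead.

A *window* is an integer interval $(t-h,t+h]\subset(0,T]$ with $h\in\{2,4,8,\dots\}$. Let $\hat C_-(r)$ and $\hat C_+(r)$ be the proportions of pairs of distinct indices at distance at most $r$ within its left and right halves. Let $\hat C_\times(r)$ be the same proportion for pairs across the halves. Put
$$\hat\Gamma_{t,h}=\hat C_-+\hat C_+-2\hat C_\times,\qquad \epsilon_h=14\sqrt{(\log T)/h}.$$

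**Lemma 3.** *Under Assumption 2, the following holds with probability at least $1-1/T$. For every window whose left half has a common law $F$ and whose right half has a common law $G$,*
$$\sup_r|\hat\Gamma_{t,h}(r)-\Gamma_{F-G}(r)|\le\epsilon_h .$$

*Proof.* See the Appendix. □

Flag a window if $\sup_r|\hat\Gamma_{t,h}(r)|>\epsilon_h$. Go through the flagged windows in order of increasing $h$, and keep each one that is disjoint from those already kept. Let $\hat\tau_1<\dots<\hat\tau_{\hat K}$ be the centres of the kept windows.

The preference for short windows comes from Baranowski et al. (2019). Empirical distance distributions were used for two-sample testing by Montero-Manso and Vilar (2019). What is new here is that Theorems 1 and 2 guarantee $\kappa_k>0$ for arbitrary laws.

**Theorem 4.** *Under Assumption 2, suppose that $\kappa_k^2\Delta_k\ge5000\log T$ for all $k$. With probability at least $1-1/T$,*
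$$\hat K=K\qquad\text{and}\qquad|\hat\tau_k-\tau_k|\le1600\,\kappa_k^{-2}\log T\quad\text{for all }k.$$
*In particular, let $\Omega$ be a separable Banach space of logarithmic type or a Riemannian manifold of bounded geometry. If the $F_k$ belong to a fixed finite family of laws and $\min_k\Delta_k/\log T\to\infty$, then with probability tending to one $\hat K=K$ and all errors are $O(\log T)$. No moments are needed, and $K$ may grow with $T$.*

*Proof.* See the Appendix. □

## Appendix

We write $|\cdot|$ for the Euclidean norm and $\hat g(\omega)=\int e^{-i\langle\omega,x\rangle}g(x)\,dx$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

***Proof of Lemma 1.*** Write $\Gamma=\Gamma_{F_L-F_R}$. Integrating tail probabilities gives
$$\mathcal E_\alpha=\alpha\int_0^\infty r^{\alpha-1}\Gamma(r)\,dr .$$
The function $\Gamma$ is bounded and is $O(r^{-a})$ at infinity, so the integral is analytic on $0<\operatorname{Re}\alpha<a$. If its zeros accumulate in $(0,a)$, it vanishes on the line $\operatorname{Re}\alpha=a/2$. On that line it is the Fourier transform of the integrable function $s\mapsto e^{as/2}\Gamma(e^s)$. Hence $\Gamma=0$ almost everywhere, and everywhere by right continuity. □

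***Proof of Theorem 1, sufficiency.*** Let $\Omega$ have logarithmic type. Let $V$ be a standard Cauchy variable, so that $1/V\overset d=V$, $E|V|^{1/2}=\sqrt2$, and
$$E\log|s+tV|=\tfrac12\log(s^2+t^2).\tag{2}$$
Fix a unit vector $y\in\Omega$. For $\delta>0$ define
$$\ell_\delta(x)=E\log\|x+\delta Vy\|,\qquad\psi=\ell_1 .$$
Then $\psi(0)=0$ and $\ell_\delta(x)=\log\delta+\psi(x/\delta)$.

*Step 1: $\psi$ is close to a function of the norm.* Let $r=\|x\|$ and $m(r)=\min(r,1/r)$, with $m(0)=0$. The triangle inequality gives
$$E\log\big|r-|V|\big|\le\psi(x)\le E\log(r+|V|).$$
The upper bound equals $\log_+r+E\log(1+m(r)|V|)$. Since $\log(1+s)\le\sqrt s$, it is at most $\log_+r+\sqrt{2m(r)}$. By (2), the two bounds add up to $\log(1+r^2)\ge2\log_+r$. Therefore
$$\big|\psi(x)-\log_+\|x\|\big|\le\sqrt{2m(\|x\|)}.\tag{3}$$

*Step 2: positivity.* Any finite set lies, together with $y$, in a subspace on which (1) holds. For each $x\ne0$ in that subspace, (1) forces $\langle x,\theta\rangle\ne0$ for $\mu$-almost every $\theta$. Put $t_\theta(x)=\langle x,\theta\rangle/\langle y,\theta\rangle$. Using (1), (2), Fubini's theorem and $\log\|y\|=0$, we get
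$$\ell_\delta(x)=\tfrac12\int\log\big(\delta^2+t_\theta(x)^2\big)\,d\mu(\theta).$$
In particular, $\psi(x)>0$ for $x\ne0$. For $\delta<\delta'$ we have
$$\tfrac12\log(1+t^2)=\int_0^\infty(1-\cos st)\frac{e^{-s}}s\,ds,\qquad \tfrac12\log\frac{\delta'^2+t^2}{\delta^2+t^2}=\int_0^\infty\cos(st)\,\frac{e^{-\delta s}-e^{-\delta's}}s\,ds .$$
Since $t_\theta$ is linear, $\psi$ is negative definite and $\ell_{\delta'}-\ell_\delta$ is positive definite.

By Schoenberg's theorem, $\psi(x-x')=\|J(x)-J(x')\|_{\mathcal H}^2$ for a map $J$ into a Hilbert space $\mathcal H$. This map is injective, and it is continuous by (3), so we may take $\mathcal H$ separable.

Let $\nu\ne0$, and let $\sigma$ be the image of $\nu\otimes\nu$ under $(x,x')\mapsto x-x'$. Some compact set $S$ has $\nu(S)\ne0$. The image measure $J_*\nu$ gives the same mass to $J(S)$, so it is nonzero. On a separable Hilbert space, a Gaussian kernel has strictly positive double integral against every nonzero finite signed measure (Ziegel et al. (2024)). Hence
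$$h_\delta(p):=\int e^{-p\psi(x/\delta)}\,d\sigma(x)>0\qquad(p>0),\tag{4}$$
first for $\delta=1$, and then for every $\delta$ by dilating $\nu$.

For $\delta<\delta'$ and $p>0$, the function
$$e^{-p\ell_\delta}-e^{-p\ell_{\delta'}}=e^{-p\ell_{\delta'}}\big(e^{p(\ell_{\delta'}-\ell_\delta)}-1\big)$$
is a product of bounded continuous positive definite functions. Its integral against $\sigma$ is nonnegative, which gives
$$\delta^{-p}h_\delta(p)\ge\delta'^{\,-p}h_{\delta'}(p).\tag{5}$$

*Step 3: the order of vanishing at $p=0$.* Suppose that $\Gamma_\nu\equiv0$. Then $\sigma$ annihilates every bounded Borel function of the norm, so for $p>0$,
$$h_\delta(p)=\int\Big(e^{-p\psi(x/\delta)}-e^{-p\log_+\|x/\delta\|}\Big)\,d\sigma(x).$$
For complex $p$ with $|p|\le1/4$, inequality (3) bounds the integrand by $C\,m(\|x\|/\delta)^{1/4}$. Thus $h_\delta$ extends analytically to the disc $|p|<1/4$. By dominated convergence, it tends to zero uniformly on that disc as $\delta\to0$. By Cauchy's estimates, each of its Taylor coefficients at $0$ tends to zero.

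By (4), $h_\delta(p)=c_\delta p^{k_\delta}+O(p^{k_\delta+1})$ for some $c_\delta>0$ and some integer $k_\delta\ge0$. Letting $p\downarrow0$ in (5) shows that $k_\delta\le k_{\delta'}$ when $\delta<\delta'$. Hence $k_\delta$ equals a fixed integer $k$ for all small $\delta$. In that range, (5) gives $c_\delta\ge c_{\delta'}>0$. So the $k$th Taylor coefficient does not tend to zero, a contradiction. □

The counterexamples rest on two lemmas. Fix a norm on $\mathbb R^n$. For a real Schwartz function $g$ with integral zero, put
$$L(g)=-\int g(x)\log\|x\|\,dx .$$
If the norm is Euclidean and $\hat g$ vanishes near the origin, the classical formula for the Fourier transform of the logarithm gives
$$L(g)=c_n\int\hat g(\omega)|\omega|^{-n}\,d\omega,\qquad c_n>0.\tag{6}$$

**Lemma 4.** *Suppose that $L(g_1)>0>L(g_2)$. There are $\varepsilon\in(0,1)$ and continuous functions $w_1(s),w_2(s)\asymp e^{-\varepsilon|s|}$ such that the integrable function $\sigma$ defined by*
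$$\hat\sigma(\omega)=\sum_{i=1}^2\int_{\mathbb R}w_i(s)\,\hat g_i(e^s\omega)\,ds\tag{7}$$
*has integral zero over every ball $\{\|x\|\le r\}$.*

*Proof.* Let $H_i(u)=\int_{\|x\|\le e^u}g_i(x)\,dx$. Since $g_i$ is a Schwartz function with integral zero, $|H_i(u)|\le Ce^{-|u|}$. Also,
$$\int H_i=\lim_{R\to\infty}\int g_i(x)\,(R-\log\|x\|)_+\,dx=L(g_i).$$
Put $w(s)=e^{-\varepsilon|s|}$, $w_1=-H_2*w$ and $w_2=H_1*w$. For every $s$,
$$\Big|\frac{(H_i*w)(s)}{w(s)}-L(g_i)\Big|\le\int|H_i(u)|\,(e^{\varepsilon|u|}-1)\,du .$$
The right side tends to zero with $\varepsilon$, so $w_1,w_2\asymp w$ for small $\varepsilon$.

The function $\sigma(x)=\sum_i\int w_i(s)e^{-ns}g_i(e^{-s}x)\,ds$ is integrable and satisfies (7). Its integral over $\{\|x\|\le e^u\}$ is $(w_1*H_1+w_2*H_2)(u)$, which is zero because convolution is commutative. □

Let $\vartheta(\omega)=\min(|\omega|,|\omega|^{-1})^{\varepsilon}$. Call a smooth function $M$ on $\mathbb R^n\setminus\{0\}$ a *symbol* if
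$$|\partial^\beta M(\omega)|\le C_\beta\,\vartheta(\omega)^{1/2}|\omega|^{-|\beta|}\qquad\text{for all }\beta .$$

**Lemma 5.** *(i) Let $B_1,B_2\in C_c^\infty(\mathbb R^n\setminus\{0\})$ be nonnegative, with $B_1+B_2>0$ on the unit sphere. Put $A(\omega)=\sum_i\int w_i(s)B_i(e^s\omega)\,ds$. Then $A\asymp\vartheta$, and $\sqrt A$ is a symbol.*

*(ii) Every symbol is the Fourier transform of an integrable function with integral zero and with finite absolute moments of all orders in $(0,\varepsilon/2)$.*

*Proof.* (i) Only values of $s$ within a bounded distance of $-\log|\omega|$ contribute. This gives $A\asymp\vartheta$ and $|\partial^\beta A|\le C_\beta\vartheta|\omega|^{-|\beta|}$. The chain rule gives the bounds for $\sqrt A$.

(ii) A smooth dyadic partition of unity gives $M(\omega)=\sum_{j\in\mathbb Z}2^{-\varepsilon|j|/2}\hat v_j(2^{-j}\omega)$. Here the $v_j$ have integral zero and form a bounded set in Schwartz space. The series $\sum_j2^{-\varepsilon|j|/2}2^{jn}v_j(2^jx)$ converges in $L^1((1+|x|^p)dx)$ for $0<p<\varepsilon/2$. □

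***Proof of Theorem 1, necessity.*** Take a subspace $(\mathbb R^n,\|\cdot\|)$ that does not embed in $L_0$. Consider functions $g$ for which $\hat g\in C_c^\infty(\mathbb R^n\setminus\{0\})$ is even and nonnegative.

By (F1), one such function, $g_2$, has $L(g_2)<0$. Any nonzero rotation-invariant one, $g_1$, has $L(g_1)>0$. Indeed, $\log\|x\|-\log|x|$ depends only on the direction of $x$, so it integrates to zero against $g_1$, and (6) applies.

Split $\hat g_1$ and $\hat g_2$ by a smooth even partition of unity into pieces supported in double cones of half-angle less than $\pi/4$. By linearity, we may replace each $g_i$ by a piece on which $L$ has the same sign. Let $e$ be a unit vector bisecting the smaller angle between the axes of the two cones. Then $\langle\omega,e\rangle\ne0$ on both supports.

Now add to $\hat g_1$ a small positive multiple of $\langle\omega,e\rangle^2|\omega|^{-2}\chi(|\omega|)$, where $0\le\chi\in C_c^\infty(0,\infty)$ and $\chi(1)>0$. We still have $L(g_1)>0$, and
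$$\hat g_i(\omega)=\frac{\langle\omega,e\rangle^2}{|\omega|^2}B_i(\omega)$$
with even functions $B_i$ as in Lemma 5(i).

Apply Lemma 4, and define $v$ by
$$\hat v(\omega)=i\,\frac{\langle\omega,e\rangle}{|\omega|}\sqrt{A(\omega)}.\tag{8}$$
By Lemma 5, $v$ is a nonzero real odd integrable function with a finite moment of positive order. Since $|\hat v|^2=\hat\sigma$, the image of $v(x)v(x')\,dx\,dx'$ under $(x,x')\mapsto x-x'$ has density $\sigma$. Hence $\Gamma_{v\,dx}\equiv0$.

Let $X$ have density proportional to $e^{-|x|^2}+|v(x)|+v(x)$. Let $F$ and $G$ be the laws of $X$ and $-X$. Then $F-G$ is a nonzero multiple of $v\,dx$, and for all $r$,
$$0=\Gamma_{F-G}(r)=2P(\|X-X'\|\le r)-2P(\|X+X'\|\le r).\qquad\square$$

***Proof of Proposition 1.*** Apply Lemma 4 in $\ell_\infty^4$ to the initial functions $g_1,g_2$ of the previous proof, with $g_1$ rotation invariant and $\hat g_1>0$ on the unit sphere. For $|\omega|\ge1$ this gives $\hat\sigma\asymp|\omega|^{-\varepsilon}$ and $|\partial^\beta\hat\sigma|\le C_\beta|\omega|^{-\varepsilon-|\beta|}$.

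Let $\zeta$ be an even smooth cutoff, supported in $(-1,1)^4$ and equal to one near the origin. Then $\widehat{\zeta\sigma}$ is the convolution of $\hat\sigma$ with a Schwartz function of integral one. It is therefore smooth, obeys the same derivative bounds, and differs from $\hat\sigma$ by $O(|\omega|^{-1-\varepsilon})$ at infinity.

Let $P$ be a large multiple of the convolution square of an even nonnegative smooth bump with small support. We can arrange that $\widehat{\zeta\sigma}+\hat P\ge c(1+|\omega|)^{-\varepsilon}$ everywhere. The Fourier transform of $P(x)\zeta(x/\delta)$ is $O(\delta^3(1+|\omega|)^{-1})$. So for small $\delta$, the function
$$\sigma'=\zeta\sigma+P\cdot(1-\zeta(\cdot/\delta))$$
satisfies $\hat\sigma'\asymp(1+|\omega|)^{-\varepsilon}$. It is supported in $(-1,1)^4$ and equals $\sigma$ near the origin.

Since $\sqrt{\hat\sigma'}$ is the sum of a symbol and a test function, it is the Fourier transform of a real even integrable function with positive integral. Let $\nu_0\ne0$ be the image of the corresponding measure on the torus $(\mathbb R/4\mathbb Z)^4$, equipped with the maximum metric. The autocorrelation of $\nu_0$ is the periodization of $\sigma'$. Hence $\Gamma_{\nu_0}=0$ on $[0,r_0]$ for some $r_0\in(0,1)$.

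Map $\mathbb R/4\mathbb Z$ at unit speed onto the curve $\{|x_1|+|x_2|=1\}$ in $\ell_\infty^2$. This map preserves $\min(d,1)$. Applying it in each coordinate moves $\nu_0$ to a compact subset of $\ell_\infty^8$ without changing $\Gamma_{\nu_0}$ on $[0,r_0]$.

On $\ell_\infty^9$, put $\nu=\nu_0\otimes(\delta_{r_0/2}-\delta_{-r_0/2})$. Then
$$\Gamma_\nu(r)=2\,\Gamma_{\nu_0}(r)\,\mathbb 1\{r<r_0\}=0\qquad\text{for all }r.$$
The normalized positive and negative parts of $\nu$ are mirror images, so their within-sample distances have the same law. Since $\Gamma_\nu\equiv0$, the between-sample distance has that law too. □

***Proof of Theorem 2.*** The argument is a form of Gårding's inequality. Let $n$ be the dimension and $\nu=F-G$. Suppose that $\Gamma_\nu=0$ on $[0,r_0]$. Let $S$ be the whole manifold in the case of bounded geometry, and the support of $\nu$ otherwise.

*Step 1: charts.* There is $\delta_0>0$ such that normal charts of radius $\delta_0$ centred at points of $S$ have the following properties. The distance $d$ is within a factor two of the coordinate distance. The function $d^2$ and the transition maps are smooth, with each derivative bounded uniformly in the centre.

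For compact $S$ this follows from compactness. Under bounded geometry, the metric tensor and the transition maps have such bounds (Shubin (1992), Appendix 1). The bounds for $d^2$ then follow from the geodesic equation and the inverse function theorem. By Taylor's formula, in each chart
$$d^2(x,y)=(x-y)^\top\Lambda(x,y)(x-y),\qquad\Lambda(0,0)=I,\tag{9}$$
where $\Lambda$ has uniformly bounded derivatives.

Fix $\delta<\delta_0/3$. Below, $C$ does not depend on $\delta$ or $h$, while $C_\delta$ may depend on $\delta$. From a maximal $\delta/2$-separated subset $\{p_i\}$ of $S$ we obtain smooth functions $\phi_i$, supported in $B(p_i,\delta)$, with $\sum_i\phi_i^2=1$ on $S$. The balls $B(p_i,3\delta)$ have bounded overlap, and the derivatives of the $\phi_i$ are bounded uniformly in $i$.

View $\nu_i=\phi_i\nu$ as a measure on $\mathbb R^n$ through the chart at $p_i$. The function $W=\sum_i|\hat\nu_i|^2$ is bounded, continuous and not identically zero. For $h>0$ put
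$$u_i=(1-h^2\nabla^2)^{-n}\nu_i,\qquad N_h=\sum_i\|u_i\|_2^2=(2\pi)^{-n}\int\frac{W(\omega)\,d\omega}{(1+h^2|\omega|^2)^{2n}},$$
where $\nabla^2$ is the Euclidean Laplacian.

*Step 2: a bound for remainders.* Let $R(x,y)$ be smooth and compactly supported in the product of charts $i$ and $j$, and let it vanish for $d(x,y)>2h$. Suppose that $|(h\partial_x)^\beta(h\partial_y)^{\beta'}R|\le D$ whenever $|\beta|,|\beta'|\le2n$. Then
$$\Big|\iint R\,d\nu_i\,d\nu_j\Big|\le CDh^n\|u_i\|_2\|u_j\|_2.\tag{10}$$
To see this, write $\nu_i=(1-h^2\nabla^2)^nu_i$ and integrate by parts in both variables. The resulting kernel is bounded by $CD$, and its sections have supports of volume at most $Ch^n$. Schur's test gives (10).

*Step 3: the main inequality.* Choose a smooth radial probability density $\chi$ on $\mathbb R^n$, supported in $|z|\le1/2$. Then $\hat\chi(\omega)\ge1/2$ for $|\omega|\le1$. Write $(\chi*\chi)(z)=f(|z|^2)$ with $f$ smooth, and put $k_h=f(d^2/h^2)$. For $h\le\min(\delta,r_0)$ we have $\iint k_h\,d\nu\,d\nu=0$. Insert into this integral the identity
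$$1=\sum_i\phi_i(x)\phi_i(y)+e(x,y),\qquad e(x,y)=\tfrac12\sum_i(\phi_i(x)-\phi_i(y))^2,$$
which holds on $S\times S$.

The term containing $e$ equals $\sum_{i,j}\iint k_h\,e\,\phi_i(x)\phi_j(y)\,d\nu_i\,d\nu_j$. Each $i$ interacts with boundedly many $j$. Since $e$ vanishes to second order on the diagonal, (10) applies with $D=C_\delta h^2$. This term is therefore at most $C_\delta h^{n+2}N_h$ in absolute value.

In the remaining terms $\iint k_h\,d\nu_i\,d\nu_i$, replace $k_h$ by $f(|x-y|^2/h^2)$. With $z=(x-y)/h$, the difference is $f(z^\top\Lambda(x,y)z)-f(|z|^2)$. By (9), this difference and its scaled derivatives are bounded by $C(\delta+h)\le2C\delta$ when $|x|,|y|\le2\delta$. Multiply it by cutoffs in $x$ and $y$ that equal one on the ball of radius $\delta$ and are supported in the ball of radius $2\delta$. Then (10) bounds the total error by $C\delta h^nN_h$.

After the replacement, the terms add up to $(2\pi)^{-n}h^n\int\hat\chi(h\omega)^2W(\omega)\,d\omega$. With $\Psi(\lambda)=\int_{|\omega|\le\lambda}W$, we conclude that
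$$\Psi(1/h)\le(C\delta+C_\delta h^2)N_h.\tag{11}$$

*Step 4: choice of scale.* Since $W$ is bounded, $\Psi(\lambda)/\lambda^{n+1}\to0$. Let $\lambda_j$ maximize this ratio over $[j,\infty)$. Then $\Psi(\lambda_j)>0$, and $\Psi(s\lambda_j)\le s^{n+1}\Psi(\lambda_j)$ for $s\ge1$. As $4n>n+1$, summing over dyadic shells gives $N_{1/\lambda_j}\le C\Psi(\lambda_j)$.

Take $h=1/\lambda_j$ in (11) and let $j\to\infty$. We obtain $1\le C\delta$, which is false for small $\delta$. □

***Proof of Proposition 2.*** A book of dimension at most two embeds isometrically in $\mathbb R\oplus_2\ell_1^N$, with one coordinate half-axis of $\ell_1^N$ for each page. For independent standard Cauchy variables $V_i$, formula (2) gives
$$\tfrac12\log(s^2+\|x\|_1^2)=E\log\Big|s+\sum_ix_iV_i\Big|.$$
So this space has logarithmic type (compare Kalton et al. (2007)), and Theorem 1 applies.

Every other book in the statement contains the book with $n=N=3$, so it remains to treat that one. For real $\varphi\in C_c^\infty(0,\infty)$, put
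$$\Phi=3(\operatorname{Re}\hat\varphi)^2-(\operatorname{Im}\hat\varphi)^2,\qquad I(\varphi)=\int\Phi(\lambda)(1+\lambda^2)^{-3/2}\,d\lambda .$$
Replace $\varphi$ by $\eta^{-1}\varphi(\cdot/\eta)$, which replaces $\Phi(\lambda)$ by $\Phi(\eta\lambda)$, and let $\eta\to0$.

* If $\int\varphi\ne0$, then $I$ has a positive limit.
* If $\int\varphi=0$ and $\int t\varphi(t)\,dt=1$, then $\Phi(\lambda)=-\lambda^2+O(\lambda^4)$, and $I=-2\eta^2\log(1/\eta)+O(\eta^2)$.

Hence there are $\varphi_1,\varphi_2$ with $I(\varphi_1)>0>I(\varphi_2)$.

Let $\Theta_1,\Theta_2$ be nonzero smooth even real functions on the unit circle with disjoint supports. Take $0\le\chi\in C_c^\infty(0,\infty)$ with $\chi(1)>0$. For $(\omega,\lambda)\in\mathbb R^2\times\mathbb R$, put
$$\hat g_i(\omega,\lambda)=\Theta_i(\omega/|\omega|)^2\,\chi(|\omega|)\,\Phi_i(\lambda/|\omega|).$$
These are Schwartz functions that vanish near the origin. For the Euclidean norm on $\mathbb R^3$, (6) shows that $L(g_i)$ is a positive multiple of $I(\varphi_i)$. Apply Lemma 4 and define
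$$\hat v(\omega,\lambda)=\sum_{i=1}^2\Theta_i(\omega/|\omega|)\Big(\int w_i(s)\chi(e^s|\omega|)\,ds\Big)^{1/2}\hat\varphi_i(\lambda/|\omega|),$$
with value zero at $\omega=0$. By Lemma 5(i) and the rapid decay of $\hat\varphi_i$, this is a symbol on $\mathbb R^3$. So $v(x,t)$ is nonzero, real and integrable. It vanishes for $t<0$, because the $\varphi_i$ do.

Let $\nu$ have density $v$ on each page. The distance is $|(x-x',t-t')|$ within a page and $|(x-x',t+t')|$ between pages. Thus $\Gamma_\nu(r)/3$ is the total mass given to the Euclidean ball of radius $r$ by the images of $v\otimes v$ under the three maps
$$(x-x',\,t-t'),\qquad(x-x',\,t+t'),\qquad(x-x',\,-t-t').$$
We have $|\hat\varphi_i|^2+2\operatorname{Re}(\hat\varphi_i^2)=\Phi_i$, and the $\Theta_i$ have disjoint supports. So the Fourier transforms of these three images add up to (7). Hence $\Gamma_\nu\equiv0$. □

***Proof of Lemma 2.*** Put $\rho=d^\alpha$ and
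$$R_T(u,u')=T^{-2}\sum_{i\le uT,\ j\le u'T}\rho(Z_i,Z_j).$$
Truncating $\rho$ and applying Chebyshev's inequality shows that $R_T(u,u')$ converges in probability to the limit of its expectation. That limit is continuous and $R_T$ is monotone in each argument, so the convergence is uniform on $[0,1]^2$.

The limiting mixtures to the left and right of $u$ differ by $b(u)(F_L-F_R)$. Their energy distance is therefore $b(u)^2\mathcal E_\alpha$. The three sums in $\hat{\mathcal E}_\alpha(t)$ are combinations of values of $R_T$, so the claim holds on $t/T\in[\eta,1-\eta]$ for every $\eta>0$.

For $t\le\eta T$, with $\eta<\min(\gamma,1/4)$ and $T$ large,
$$T^{-1}|\hat Q_\alpha(t)|\le2R_T(\eta,1)+4\eta R_T(1,1)+\eta\max_{2\le s\le\tau}\binom s2^{-1}\sum_{i<j\le s}\rho(Z_i,Z_j).$$
The maximum is bounded in probability by the strong law for U-statistics (Hoeffding (1961)). So the right side is negligible when $T\to\infty$ and then $\eta\to0$, and so is $\xi$ on $(0,\eta]$. The other end is symmetric. □

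***Proof of Theorem 3.*** (a) By Theorems 1 and 2 and Lemma 1, $\mathcal E_\alpha\ne0$ outside a discrete set. For such $\alpha$, the continuous function $|\xi|$ increases strictly up to $\gamma$ and decreases strictly afterwards. Lemma 2 gives the result.

(b) Take $F_L=F$ and $F_R=G$ from the proof of necessity in Theorem 1. Choose $a$ so small that the moments of order $2a$ are finite and
$$\int\|x\|^\alpha g_2(x)\,dx\ne0\qquad(0<\alpha<a).\tag{12}$$
This is possible because the integral, divided by $\alpha$, tends to $-L(g_2)\ne0$.

Fix $\alpha\in(0,a)$. Put $\rho=d^\alpha$ and $U(x)=\int\rho(x,y)\,d(F-G)(y)$. The function $U$ is continuous and odd, so it has the same variance $s^2$ under $F$ and $G$.

We claim that $s>0$. Otherwise $U$ vanishes on the subspace, since $F$ has a positive density there. By (8), $\hat v$ is smooth and nonzero on the support of $\hat g_2$. So $g_2=v*\varphi$ for a Schwartz function $\varphi$. The integral in (12) is then a multiple of $\int U(-z)\varphi(z)\,dz=0$, a contradiction.

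The following estimates are uniform for $u=t/T$ in a compact subinterval of $(0,1)$. Put $c_i=1/t$ for $i\le t$ and $c_i=-1/(T-t)$ for $i>t$. Then
$$\hat{\mathcal E}_\alpha(t)=-\sum_{i\ne j}c_ic_j\rho(Z_i,Z_j)+O_p(1/T).$$
If $P_j$ is the law of $Z_j$, then $\sum_jc_jP_j=b_T(u)(F-G)$, where $b_T$ is $b$ with $\gamma$ replaced by $\tau/T$.

Decompose each $\rho(Z_i,Z_j)$ into its mean, its two linear projections and a degenerate part $\tilde\rho_{ij}$. Adding the diagonal terms to the sums of means and of projections costs $O_p(1/T)$. The three contributions are as follows.

* The means contribute $b_T(u)^2\mathcal E_\alpha$, which is zero by Lemma 1.
* The projections contribute $-2b_T(u)\sum_ic_i\,(U(Z_i)-EU(Z_i))$.
* The degenerate parts contribute $O_p(1/T)$. Indeed, Doob's inequality shows that $\sum_{i<j\le t}\tilde\rho_{ij}$ and $\sum_{t<i<j}\tilde\rho_{ij}$ are $O_p(T)$ uniformly in $t$. The cross sum is the total minus these two.

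With $S_t=\sum_{i\le t}(U(Z_i)-EU(Z_i))$, we obtain
$$T^{-1/2}\hat Q_\alpha(t)=-2b(u)\,T^{-1/2}(S_t-uS_T)+o_p(1).$$
By Donsker's theorem, this converges weakly to $-2s\,b(u)\mathbb B(u)$, where $\mathbb B$ is a Brownian bridge.

Take $0<\eta<\min(\gamma/2,1-\gamma)$. The event
$$b(\gamma/2)\,|\mathbb B(\gamma/2)|>\max_{|u-\gamma|\le\eta}b(u)\,|\mathbb B(u)|$$
is open and has positive probability, because the bridge has full support. Hence $\liminf_TP(|\hat\tau_\alpha/T-\gamma|>\eta)>0$. □

***Proof of Lemma 3.*** Fix a window as in the statement, and let $D=\sup_r|\hat\Gamma_{t,h}(r)-\Gamma_{F-G}(r)|$.

Averaging over pairings writes each of $\hat C_-$ and $\hat C_+$ as an average of empirical distribution functions of $h/2$ independent distances. Similarly, $\hat C_\times$ is an average of empirical distribution functions of $h$ independent distances. For a sample of size $m$, the uniform error of an empirical distribution function exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart (1990)). Its expectation is therefore at most $\sqrt{\pi/(2m)}$, and
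$$ED\le2\sqrt{\pi/h}+2\sqrt{\pi/(2h)}\le7/\sqrt h .$$
Changing one of the $2h$ observations changes $D$ by at most $4/h$. The bounded differences inequality gives $P(D>ED+x)\le e^{-hx^2/16}$. With $x=7\sqrt{(\log T)/h}$, we get $P(D>\epsilon_h)\le T^{-3}$. There are fewer than $T^2$ windows, so a union bound finishes the proof. □

***Proof of Theorem 4.*** Work on the event of Lemma 3. Say that a window *straddles* $\tau_k$ if it contains both $\tau_k$ and $\tau_k+1$. Every flagged window straddles a change point, since otherwise both of its halves would have the same law.

Let $h_k$ be the smallest power of two exceeding $784\kappa_k^{-2}\log T$. Then
$$h_k\le1568\,\kappa_k^{-2}\log T,\qquad3h_k\le\Delta_k,\qquad2\epsilon_{h_k}<\kappa_k .$$
Hence the window $(\tau_k-h_k,\tau_k+h_k]$ is flagged. It is either kept or meets a kept window that is no longer than itself. In both cases, some kept window $I_k$ of half-length at most $h_k$ lies in $(\tau_k-3h_k,\tau_k+3h_k]$.

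The only change point that $I_k$ can straddle is $\tau_k$, so its centre is within $h_k$ of $\tau_k$. Disjoint windows cannot straddle the same change point. Therefore $I_1,\dots,I_K$ are all the kept windows, which proves the first statement.

For the second statement, Theorems 1 and 2 show that $\sup_r|\Gamma_{F-G}(r)|>0$ for each pair of distinct laws in the finite family. So $\min_k\kappa_k$ is bounded away from zero, and the first statement applies for large $T$. □

## REFERENCES

*Consistency part for Fréchet change point detection*. Unsigned manuscript.

Baranowski, R., Y. Chen, and P. Fryzlewicz (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society B 81*, 649–672.

Betken, A., A. Marjanovic, and K. Proksch (2025). Extending characterizations of multivariate laws via distance distributions. Preprint.

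Chakraborty, S. and X. Zhang (2021). High-dimensional change-point detection using generalized homogeneity metrics. arXiv:2105.08976.

Hjorth, P. G., S. L. Kokkendorff, and S. Markvorsen (2002). Hyperbolic spaces are of strictly negative type. *Proceedings of the American Mathematical Society 130*, 175–181.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Technical report, North Carolina State University.

Hotz, T., et al. (2013). Sticky central limit theorems on open books. *Annals of Applied Probability 23*, 2238–2258.

Kalton, N. J., A. Koldobsky, V. Yaskin, and M. Yaskina (2007). The geometry of $L_0$. *Canadian Journal of Mathematics 59*, 1029–1049.

Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry*. American Mathematical Society.

Koldobsky, A. (2011). Positive definite functions and stable random vectors. *Israel Journal of Mathematics 185*, 277–292.

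Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability 41*, 3284–3305.

Maa, J.-F., D. K. Pearl, and R. Bartoszyński (1996). Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Annals of Statistics 24*, 1069–1074.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability 18*, 1269–1283.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association 109*, 334–345.

Montero-Manso, P. and J. A. Vilar (2019). Two-sample homogeneity testing: A procedure based on comparing distributions of interpoint distances. *Statistical Analysis and Data Mining 12*, 234–252.

Shubin, M. A. (1992). Spectral theory of elliptic operators on non-compact manifolds. *Astérisque 207*, 35–108.

Zhang, Y., C. Zhu, and X. Shao (2026). Change-point detection for object-valued time series. arXiv:2606.00858.

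Ziegel, J., D. Ginsbourger, and L. Dümbgen (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli 30*, 1441–1457.
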